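\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\def\le{\leqslant}
\def\ge{\geqslant}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bE}{\mathbf E}
\newcommand{\hP}{\widehat{\mathbf P}_n}
\newcommand{\cl}{\mathfrak{cl}}
\newcommand{\inte}{\mathfrak{int}}

\begin{document}

\title[Moderate deviations of bootstrap empirical measures]
{A short proof of the moderate deviation principle for bootstrap empirical measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

The moderate deviation principle (MDP) is well understood for empirical measures and processes of independent observations (\cite{ar,bor,wu}). For the bootstrap of Efron \cite{ef}, large deviation principles were obtained in \cite{bb,ch97,ch96,li,tw}, and the moderate zone was treated by Ermakov \cite{er}. His main result, Theorem 2.1 of \cite{er}, is an almost sure MDP for the bootstrap empirical measure given the sample, in a topology generated by unbounded functions. It comes with an estimate of the rate of convergence and with an MDP for the joint distribution of the empirical and bootstrap empirical measures. A version for the weighted bootstrap, which is not considered here, appeared in \cite{er14}.

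We give a short proof of the conditional MDP, under slightly weaker assumptions, and obtain the two accompanying theorems from the same lemma.

The conditional MDP is delicate for the following reason. The topology involves uncountably many functions, and each has its own exceptional set of samples. One therefore cannot fix a typical sample and quote a general large deviation theorem (see the Remark in Section 2). In \cite{er} the problem is made finite dimensional by the method of de Acosta \cite{ac}. This is followed by a polyhedral approximation for the upper bound, a simplex construction for the lower bound, and a Cram\'er-type expansion from \cite{sau}. The joint MDP has a separate proof there, which rests on the Dawson--G\"artner and G\"artner--Ellis theorems and on the MDP of \cite{ar}.

None of these tools is needed below. We place the indicator of an arbitrary set of measures between two \emph{finite} linear combinations of exponentials (Lemma \ref{l:main}) and integrate. The two inequalities are pointwise, so they apply to nonmeasurable sets and require no separate treatment of degenerate covariances. They involve finitely many functions, so the exceptional sets cause no trouble. What remains of the conditional MDP is a second order Taylor formula, the strong law of large numbers and the Borel--Cantelli lemma.

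The ideas behind the lemma are classical. Its upper half is the Chernoff bound over a finite cover by half-spaces. The cover comes from compactness in the algebraic dual, in the spirit of \cite{ac} and \cite[Section 4.6]{dem}. Its lower half is a pointwise form of Cram\'er's change of measure, as used by G\"artner \cite{ga} and Ellis \cite{el}. The two statistics of the sample that we control, and the truncation level in the joint MDP, are those of \cite{er}. The computation in Section 5 is a comparison with the Poissonized bootstrap, a standard device (see \cite[Section 3.6]{we}).

Throughout the paper

--- $\bP$ is a probability measure on a measurable space $(S,\mathcal F)$;

--- $X_1,X_2,\ldots$ are independent with law $\bP$, unless another law is specified, and $\hP$ is the empirical measure of $X_1,\ldots,X_n$;

--- given the sample, $X_1^*,\ldots,X_{k_n}^*$ are independent with law $\hP$, and $\bP^*_{k_n}$ is their empirical measure.

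Section 2 states the conditional MDP and the rate of convergence. Section 3 states the joint MDP. It also shows that square integrability, which \cite{er} deduces from a tail condition, has to be assumed in a narrow zone next to the central limit scale. The proofs occupy Sections 4 and 5.

Our notation is as follows:
\smallskip

-- $\bG f=\int f\,d\bG$ and $\bG(f;A)=\int_A f\,d\bG$;

-- $|\bG|$ is the variation of a signed measure $\bG$, and $g\bG$ is the measure with density $g$ with respect to $\bG$;

-- $\chi_A$ is the indicator of $A$;

-- $C$ and $c$ are positive constants which do not depend on $n$ and may change from line to line.

\section{Conditional MDP for the bootstrap}

\subsection{Topologies}
Let $\Sigma$ be a set of measurable functions $f:S\to\mathbb R$ with $\bP f^2<\infty$. Let $\Lambda_{0\Sigma}$ consist of the finite signed measures $\bG$ such that $\bG(S)=0$ and every $f\in\Sigma$ is $|\bG|$-integrable. The maps $\bG\mapsto\bG f$, $f\in\Sigma$, generate a topology $\tau_\Sigma$ and a $\sigma$-field $\sigma_\Sigma$ on $\Lambda_{0\Sigma}$. We write $\cl(\Omega)$ and $\inte(\Omega)$ for the $\tau_\Sigma$-closure and the $\tau_\Sigma$-interior of $\Omega$. We do not require $\Sigma$ to be linear or to contain all bounded functions.

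\subsection{Rate function}
Put
\[
\rho_0^2(\bG)=\frac12\int\Big(\frac{d\bG}{d\bP}\Big)^2d\bP\quad\text{if }\bG\ll\bP,
\qquad \rho_0^2(\bG)=\infty\quad\text{otherwise},
\]
and $\rho_0^2(\Omega)=\inf_{\bG\in\Omega}\rho_0^2(\bG)$. We call a pair $(\alpha,\beta)$ \emph{admissible} for $\Omega$ if $\alpha$ is a real number with $\alpha<\rho_0^2(\cl(\Omega))$, and either $\beta>\rho_0^2(\inte(\Omega))$ or $\beta=\infty$.

\subsection{Outer and inner probabilities}
For a finite measure $\mu$ on $\sigma_\Sigma$, let $\mu^*$ and $\mu_*$ be its outer and inner measures. Let $Y_n$ be functions of the sample, possibly nonmeasurable. The relation $\liminf Y_n\ge y$ $a.s_*$ means that there are measurable $\Delta_n\le Y_n$, with values in $[-\infty,\infty]$, such that $\liminf\Delta_n\ge y$ almost surely. The relation $\limsup Y_n\le y$ $a.s^*$ is defined in the same way with measurable majorants.

\subsection{Almost sure moderate deviation principle}
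For a sequence $a_n>0$, let $\mu_n$ be the conditional law of $a_n^{-1}(\bP^*_{k_n}-\hP)$ given the sample.

The classes of functions used in \cite{er} are the following. For $t\ge2$, the class $\Theta_t$ consists of all $f$ with $\bP|f|^t<\infty$. For a positive function $h$, the class $\Theta_{t,h}$ consists of all $f\in\Theta_t$ such that $\bP(|f|>s^{-1})<h(s)$ for every $s>0$.

\begin{theorem}\label{t:as}
Let $a_n$ decrease to $0$ and let $v_n=k_na_n^2\to\infty$. Let $\Theta$ be a set of measurable functions such that
\begin{equation}\label{e:tail}
\bP f^2<\infty,\qquad \sum_{n=1}^\infty\bP(a_n|f|>c)<\infty
\qquad\text{for all } f\in\Theta,\ c>0.
\end{equation}
Then, for every $\Omega\subset\Lambda_{0\Theta}$,
\begin{align*}
\liminf_{n\to\infty}v_n^{-1}\log(\mu_n)_*(\Omega)&\ge-\rho_0^2(\inte(\Omega))\quad a.s_*,\\
\limsup_{n\to\infty}v_n^{-1}\log(\mu_n)^*(\Omega)&\le-\rho_0^2(\cl(\Omega))\quad a.s^*.
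\end{align*}
\end{theorem}

This contains both cases of Theorem 2.1 in \cite{er}. If $\sum_nh(ca_n)<\infty$ for all $c>0$, then $\Theta_{2,h}$ satisfies \eqref{e:tail}, because $\bP(a_n|f|>c)<h(a_n/c)$. If $a_n=O(n^{-1/t})$, then $\Theta_t$ satisfies \eqref{e:tail}, because $\sum_n\bP(|f|^t>cn)\le\bP|f|^t/c$. The assumptions $a_{n+1}/a_n\to1$ and $k_n=O(n)$ of \cite{er} are not needed.

\medskip
\noindent\textbf{Remark.}
The exceptional set has to depend on $\Omega$. Let $\bP$ be uniform on $[0,1]$ and let $\Theta$ be the class of bounded Borel functions. For any realization of the sample put $A=[0,1/2]\setminus\{X_1,X_2,\ldots\}$. The open set $\{\bG:\bG(A)>1\}$ has finite rate, but its $\mu_n$-measure is zero for all $n$.

\subsection{Rate of convergence}

\begin{theorem}\label{t:rate}
Let $a_n\to0$, $v_n=k_na_n^2\to\infty$ and $t>2$. Let $(\alpha,\beta)$ be admissible for $\Omega\subset\Lambda_{0\Theta_{t,h}}$. There are constants $C,c>0$ such that, for all large $n$,
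\begin{equation}\label{e:two}
(\mu_n)^*(\Omega)\le e^{-\alpha v_n},\qquad(\mu_n)_*(\Omega)\ge e^{-\beta v_n}
\end{equation}
on an event of probability at least $1-C\big(nh(ca_n)+n^{1-t/2}\big)$.
\end{theorem}

To recover Theorem 2.2 of \cite{er}, take $\beta=\rho_0^2(\inte(\Omega))+\epsilon$ and $\alpha=\rho_0^2(\cl(\Omega))-\epsilon$. If $\rho_0^2(\cl(\Omega))=\infty$, take for $\alpha$ any positive number.

\section{MDP for the joint distribution of the empirical and bootstrap empirical measures}

\subsection{Assumptions and statement}
Let $b_n>0$, and suppose that
\[
b_n\to0,\qquad v_n=nb_n^2\to\infty,\qquad k_n/n\to\nu\in(0,\infty).
\]
Let $\Phi$ be the set of all measurable $f$ such that $\bP f^2<\infty$ and
\begin{equation}\label{e:Phi}
v_n^{-1}\log\big(n\bP(|f|>b_n^{-1})\big)\to-\infty .
\end{equation}
The observations $X_1,\ldots,X_n$ are now independent with a law $\bP_n$ subject to two conditions.
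\smallskip

\textbf{A.} $\bP_n=\bP+b_n\bH_n$, where $\bH_n,\bH\in\Lambda_{0\Phi}$ and $\bH_n\to\bH$ in $\tau_\Phi$.
\smallskip

\textbf{B.} $v_n^{-1}\log\big(nb_n|\bH_n|(|f|>b_n^{-1})\big)\to-\infty$ for every $f\in\Phi$.
\smallskip

Give $\Lambda_{0\Phi}^2$ the product topology and the product $\sigma$-field. Put $\widetilde\bH=(0,\bH)$ and
\[
\rho_{0b}^2(\bG_2,\bG_1)=\nu\rho_0^2(\bG_2)+\rho_0^2(\bG_1).
\]
The rate of a set is again the infimum over its points. Let $\pi_n$ be the unconditional law of $b_n^{-1}(\bP^*_{k_n}-\hP,\ \hP-\bP)$.

\begin{theorem}\label{t:joint}
Under {\rm A} and {\rm B}, every $\Omega\subset\Lambda_{0\Phi}^2$ satisfies
\begin{align*}
\liminf_{n\to\infty}v_n^{-1}\log(\pi_n)_*(\Omega)&\ge-\rho_{0b}^2(\inte(\Omega-\widetilde\bH)),\\
\limsup_{n\to\infty}v_n^{-1}\log(\pi_n)^*(\Omega)&\le-\rho_{0b}^2(\cl(\Omega-\widetilde\bH)).
\end{align*}
\end{theorem}

\subsection{The second moment condition}
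Conditions A and B follow from conditions A and B1 of Theorem 3.1 in \cite{er}. In that paper $b_{n+1}/b_n\to1$ is assumed, $\Phi$ is defined by \eqref{e:Phi} alone, and $\bP f^2<\infty$ is stated as a consequence (formula (3.6) there).

The implication does hold if $v_n\ge c\log\log n$, so in that case the two classes $\Phi$ coincide. Indeed, for large $x$ let $n$ be the last index with $b_n^{-1}\le x$. Then $x^2/4\le b_n^{-2}\le n$, and \eqref{e:Phi} gives
\[
\bP(|f|>x)\le n^{-1}(\log n)^{-2}\le Cx^{-2}(\log x)^{-2}.
\]
For slower $v_n$ the implication can fail, and the MDP can fail with it. Thus the second moment condition cannot be omitted from Theorem \ref{t:joint}.

\medskip
\noindent\textbf{Example.}
Let $\bP_n=\bP$ be symmetric on $\mathbb R$, let $f(x)=x$, and let $\bP(|f|>x)=(x^2\log x)^{-1}$ for $x\ge e$. Put $T_n=X_1+\dots+X_n$. By truncation at $\sqrt n$ and Lindeberg's theorem, $T_n/\sqrt{2n\log\log n}$ is asymptotically standard normal. Hence
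\[
p_n=\Pr\big(|T_n|<\sqrt n\,(\log\log n)^{1/4}\big)\to0 .
\]
Choose $v_n\to\infty$ with $v_{n+1}/v_n\to1$ and $v_n\le\min\{(\log\log n)^{1/2},\log(1/p_n)\}$ for large $n$, and put $b_n=\sqrt{v_n/n}$. Then $n\bP(|f|>b_n^{-1})\sim2v_n/\log n$, so \eqref{e:Phi} holds. If $f$ were admitted to $\Phi$, the set $\{(\bG_2,\bG_1):|\bG_1f|<1\}$ would be open and of rate zero. Its probability, however, is $\Pr(|T_n|<\sqrt{nv_n})\le p_n\le e^{-v_n}$.

\section{Proofs of Theorems \ref{t:as} and \ref{t:rate}}

Let $V$ be the linear span of the functions $\phi-\bP\phi$, $\phi\in\Sigma$. Let $\mathcal H$ be the Hilbert space of mean zero elements of $L^2(\bP)$. Members of $V$ are functions rather than equivalence classes, and their norms and inner products are those of their images in $\mathcal H$. Lemmas \ref{l:main} and \ref{l:int} use only the following two facts.
\smallskip

(R1) $\bG f$ is linear in $f\in V$, and the maps $\bG\mapsto\bG f$, $f\in V$, generate the topology and the $\sigma$-field.
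\smallskip

(R2) The points of finite rate form a family $\bG_g$, $g\in\mathcal H$. The point $\bG_g$ has rate $\frac12\|g\|^2$, and $\bG_gf=\langle g,f\rangle$ for $f\in V$.
\smallskip

\noindent Here (R1) holds because $\bG(S)=0$. In (R2) we take $\bG_g=g\bP$, which lies in $\Lambda_{0\Sigma}$ by the Cauchy--Schwarz inequality.

For $v>0$ and $f\in V$ put
\[
e_f(\bG)=\exp\big\{v\big(\bG f-\tfrac12\|f\|^2\big)\big\}.
\]

\begin{lemma}\label{l:main}
Let $\Omega\subset\Lambda_{0\Sigma}$ and let $\alpha,\beta$ be real.

{\rm(i)} If $\alpha<\rho_0^2(\cl(\Omega))$, there is a finite set $F_1\subset V$ such that, for all $v>0$,
\begin{equation}\label{e:up}
\chi_\Omega\le e^{-\alpha v}\sum_{f\in F_1}e_f .
\end{equation}

{\rm(ii)} If $\beta>\rho_0^2(\inte(\Omega))$, there are $g\in V$, a finite set $F_2\subset V$ and $\eta>0$ such that, for all $v>0$,
\begin{equation}\label{e:low}
\chi_\Omega\ge e^{-\beta v}\Big(e_g-e^{-\eta v}\sum_{f\in F_2}e_f\Big).
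\end{equation}
\end{lemma}

\begin{proof}
(i) Consider the sets $\Omega_f=\{\bG\in\Omega:\bG f\le\alpha+\frac12\|f\|^2\}$, $f\in V$. If finitely many of them have empty intersection, we have \eqref{e:up}. Otherwise they all belong to some ultrafilter on $\Omega$. Since $\bG f$ is bounded on $\Omega_f\cap\Omega_{-f}$, it has a finite limit $\ell(f)$ along the ultrafilter. The map $\ell$ is linear, and
\[
s\,\ell(f)\le\alpha+\tfrac12s^2\|f\|^2\qquad\text{for all } s\in\mathbb R,\ f\in V .
\]
Hence $\alpha\ge0$ and $\ell(f)^2\le2\alpha\|f\|^2$. By the Riesz representation theorem, $\ell(f)=\langle g,f\rangle$ for some $g\in\mathcal H$ with $\frac12\|g\|^2\le\alpha$. The ultrafilter then converges to $\bG_g$. So $\bG_g\in\cl(\Omega)$, which contradicts the choice of $\alpha$.

(ii) Take $q\in\mathcal H$ with $\bG_q\in\inte(\Omega)$ and $\frac12\|q\|^2<\beta$. There are a finite set $K=-K\subset V$ and $\gamma>0$ such that
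\[
U=\{\bG:\ \bG f-\langle q,f\rangle\le\gamma\ \text{ for all } f\in K\}\subset\Omega .
\]
Let $g\in\operatorname{span}K$ represent the orthogonal projection of $q$ on this span. Then $\|g\|\le\|q\|$, and $\langle q,f\rangle=\langle g,f\rangle$ for $f\in\operatorname{span}K$. Add $\pm g$ to $K$ and decrease $\gamma$ so that $\frac12\|g\|^2+\gamma\le\beta$. This only shrinks $U$. Choose $s>0$ with $s\|f\|^2\le\gamma$ for all $f\in K$, and put $F_2=g+sK$ and $\eta=s\gamma/2$.

If $\bG\in U$, then $\bG g-\frac12\|g\|^2\le\frac12\|g\|^2+\gamma\le\beta$, so the right side of \eqref{e:low} is at most $1$. If $\bG\notin U$, then $\bG f-\langle g,f\rangle>\gamma$ for some $f\in K$, and
\[
\frac{e_{g+sf}(\bG)}{e_g(\bG)}
=\exp\big\{vs\big(\bG f-\langle g,f\rangle-\tfrac12s\|f\|^2\big)\big\}\ge e^{\eta v}.
\]
In this case the right side of \eqref{e:low} is at most $0$.
\end{proof}

\begin{lemma}\label{l:int}
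Let $(\alpha,\beta)$ be admissible for $\Omega$. There are a finite set $F\subset V$ and numbers $\delta,v_0>0$ with the following property. If $v\ge v_0$ and $\mu$ is a finite measure on $\sigma_\Sigma$ such that
\begin{equation}\label{e:mom}
\Big|v^{-1}\log\int e_f\,d\mu\Big|\le\delta\qquad\text{for all } f\in F,
\end{equation}
then $\mu^*(\Omega)\le e^{-\alpha v}$ and $\mu_*(\Omega)\ge e^{-\beta v}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:main} with some $\alpha'>\alpha$ and $\beta'<\beta$, omitting part (ii) if $\beta=\infty$. Let $F$ consist of all the functions that occur. The integral of a measurable majorant of $\chi_\Omega$ is at least $\mu^*(\Omega)$, and the integral of a measurable minorant is at most $\mu_*(\Omega)$. Therefore
\[
\mu^*(\Omega)\le|F|e^{-(\alpha'-\delta)v},\qquad
\mu_*(\Omega)\ge e^{-(\beta'+\delta)v}\big(1-|F|e^{-(\eta-2\delta)v}\big).
\]
Take $\delta<\min\{\alpha'-\alpha,\ \beta-\beta',\ \eta/2\}$ and then $v_0$ large.
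\end{proof}

\begin{proof}[Proof of Theorem \ref{t:as}]
Fix an admissible pair and take $F$ and $\delta$ from Lemma \ref{l:int}, with $\Sigma=\Theta$. For $f\in F$ put
\[
m_n(f)=a_n\max_{i\le n}|f(X_i)|,\qquad s_n^2(f)=\hP f^2-(\hP f)^2 .
\]
Under $\hP$ the function $y=a_n(f-\hP f)$ has mean zero and variance $a_n^2s_n^2(f)$, and $|y|\le2m_n(f)$. By conditional independence, $\int e^{v_n\bG f}\mu_n(d\bG)=(\hP e^y)^{k_n}$. Taylor's formula therefore gives, for $v=v_n$ and some $\theta\in[-1,1]$,
\[
v_n^{-1}\log\int e_f\,d\mu_n
=a_n^{-2}\log\Big(1+\tfrac12a_n^2s_n^2(f)e^{2\theta m_n(f)}\Big)-\tfrac12\|f\|^2 .
\]
The right side tends to zero, uniformly in $\theta$, as $(a_n,m_n(f),s_n^2(f))\to(0,0,\|f\|^2)$. By Lemma \ref{l:int}, there are nonrandom $\gamma>0$ and $n_0$ such that, for $n>n_0$, the inequalities \eqref{e:two} hold on the event
\begin{equation}\label{e:B}
B_n=\big\{m_n(f)\le\gamma\ \text{ and }\ |s_n^2(f)-\|f\|^2|\le\gamma\ \text{ for all } f\in F\big\}.
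\end{equation}
So far we have used only $a_n\to0$, $v_n\to\infty$ and square integrability.

Almost surely, $B_n$ occurs for all large $n$. Indeed, $s_n^2(f)\to\|f\|^2$ by the strong law of large numbers. By \eqref{e:tail} and the Borel--Cantelli lemma, $a_if(X_i)\to0$ almost surely for each $f\in\Theta$, and hence for each $f\in F$. Since $a_n$ decreases,
\[
m_n(f)\le a_n\max_{i\le j}|f(X_i)|+\sup_{i>j}a_i|f(X_i)| .
\]
Letting $n\to\infty$ and then $j\to\infty$ shows that $m_n(f)\to0$.

Finally, take admissible pairs $(\alpha_j,\beta_j)\to(\rho_0^2(\cl(\Omega)),\rho_0^2(\inte(\Omega)))$. Let $B_{nj}$ be the corresponding events, taken to be empty for $n\le n_0(j)$. Then
\[
\sup\{-\beta_j:B_{nj}\text{ occurs}\}\qquad\text{and}\qquad\inf\{-\alpha_j:B_{nj}\text{ occurs}\}
\]
are the measurable minorants and majorants required by the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
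We need only bound the probability that the event \eqref{e:B} fails. Every $f\in F$ satisfies $|f|\le C\max\{1,|\phi_1|,\ldots,|\phi_l|\}$ for some fixed $\phi_1,\ldots,\phi_l\in\Theta_{t,h}$. By the union bound,
\[
\Pr(m_n(f)>\gamma)\le l\,n\,h(Ca_n/\gamma)\qquad\text{once } Ca_n\le\gamma .
\]
For the variances we use the classical rate in the law of large numbers (\cite{bk}; \cite[Chapter IX]{pe}): if $p\ge1$ and $\bP|u|^p<\infty$, then $\Pr(|\hP u-\bP u|>\epsilon)=o(n^{1-p})$ for every $\epsilon>0$. Applied with $p=t/2$ to $u=f$ and $u=f^2$, it gives
\[
\Pr\big(|s_n^2(f)-\|f\|^2|>\gamma\big)\le Cn^{1-t/2}.
\]
It remains to sum over $f\in F$.
\end{proof}

\section{Proof of Theorem \ref{t:joint}}

We write $b,k,v$ for $b_n,k_n,v_n$, and take $V$ and $\mathcal H$ as in Section 4 with $\Sigma=\Phi$. For $\bG=(\bG_2,\bG_1)$, $f=(f_2,f_1)\in V^2$ and $g=(g_2,g_1)\in\mathcal H^2$, put
\[
\bG f=\bG_2f_2+\bG_1f_1,\qquad
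\langle g,f\rangle=\nu^{-1}\bP g_2f_2+\bP g_1f_1,
\]
and $\bG_g=(\nu^{-1}g_2\bP,\ g_1\bP)$. Then (R1) and (R2) hold on $\Lambda_{0\Phi}^2$ for the spaces $V^2$, $\mathcal H^2$ and the rate $\rho_{0b}^2$. Thus Lemma \ref{l:int} applies. Fix a pair $(\alpha,\beta)$ admissible for $\Omega-\widetilde\bH$ with respect to this rate, and let $F\subset V^2$ be the finite set given by the lemma.

Choose $\phi_1,\ldots,\phi_l\in\Phi$ such that both components of every $f\in F$ are linear combinations of the functions $\phi_j-\bP\phi_j$. Put
\[
w=\max\{1,|\phi_1|,\ldots,|\phi_l|\},\qquad D_n=\{bw\le1\},\qquad
A_n=\{X_1,\ldots,X_n\in D_n\}.
\]
Then $w\in\Phi$ by the union bound, and $|f_1|,|f_2|\le Cw$ for $f\in F$. By \eqref{e:Phi} and B, for every $L>0$ and all large $n$,
\begin{equation}\label{e:A}
\Pr(A_n^c)\le n\bP_n(D_n^c)\le e^{-Lv}.
\end{equation}

\begin{lemma}\label{l:trunc}
{\rm(i)} $\bP_n(1+bf_1;D_n)=1+b^2\bH f_1+o(b^2)$ for every $f\in F$.

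{\rm(ii)} If measurable functions $u_n$ converge pointwise to $u$, and $|u_n|\le Cw^2$ on $D_n$, then $\bP_n(u_n;D_n)\to\bP u$.
\end{lemma}

\begin{proof}
We use Nikodym's theorem \cite[Theorem 4.6.3]{bog}. It states that if finite signed measures $\mathbf M_n$ have a finite limit on every measurable set, then $\sup_n|\mathbf M_n|(S)<\infty$, and $\sup_n|\mathbf M_n|(E_j)\to0$ whenever $E_j\downarrow\emptyset$. By A it applies to $\mathbf M_n=w\bH_n$, since $w\chi_E\in\Phi$ for every $E\in\mathcal F$. Hence
\[
\sup_n|\bH_n|w<\infty,\qquad r(x):=\sup_n|\bH_n|(w;w>x)\to0\quad\text{as }x\to\infty.
\]

(i) By \eqref{e:A}, $\bP_n(D_n^c)\le1/n=o(b^2)$. Since $\bP f_1=0$,
\[
\bP_n(f_1;D_n)=b\bH_nf_1-\bP(f_1;D_n^c)-b\bH_n(f_1;D_n^c).
\]
Here $\bH_nf_1\to\bH f_1$. The last two terms are bounded in absolute value by $Cb\,\bP(w^2;D_n^c)$ and $Cb\,r(1/b)$, and both bounds are $o(b)$.

(ii) By dominated convergence, $\bP(u_n;D_n)\to\bP u$. The contribution of $b\bH_n$ tends to zero, because $b|\bH_n|(w^2;D_n)\le bx\,|\bH_n|w+r(x)$ for every $x>0$.
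\end{proof}

Put $Z_n=b^{-1}(\bP^*_k-\hP,\ \hP-\bP)-\widetilde\bH$.

\begin{lemma}\label{l:mgf}
For every $f\in F$ we have $v^{-1}\log\bE\big[e^{vZ_nf};A_n\big]\to\frac12\|f\|^2$.
\end{lemma}

\begin{proof}
Let $\lambda=nb/k$, so that $\lambda/b\to1/\nu$. Put
\[
\xi=e^{\lambda f_2}-1,\qquad\psi=bf_1+\frac kn(\xi-\lambda f_2),\qquad R(y)=y-\log(1+y).
\]
Integrating over the bootstrap sample, we obtain
\begin{align*}
\bE\big[e^{vZ_nf}\mid X_1,\ldots,X_n\big]
&=(1+\hP\xi)^k\exp\{nb\,\hP(f_1-f_2)-v\bH f_1\}\\
&=\exp\{n\hP\psi-kR(\hP\xi)-v\bH f_1\}.
\end{align*}
The factor $\exp\{n\hP\psi\}$ is a product over the observations. Put $z_n=\bP_n(e^\psi;D_n)$ and $\bQ_n=z_n^{-1}e^\psi\chi_{D_n}\bP_n$. Then
\begin{equation}\label{e:id}
\bE\big[e^{vZ_nf};A_n\big]=e^{-v\bH f_1}\,z_n^n\;\bE_{\bQ_n}e^{-kR(\hP\xi)},
\end{equation}
where the last expectation refers to independent observations with law $\bQ_n$.

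On $D_n$ we have $|bf_1|,|\lambda f_2|\le Cbw\le C$. Hence, on $D_n$,
\[
|\xi|\le Cbw,\qquad|\psi-bf_1|\le Cb^2w^2,\qquad|e^\psi-1-bf_1|\le Cb^2w^2 .
\]
At every point, $b^{-2}(e^\psi-1-bf_1)\to\frac12(f_1^2+\nu^{-1}f_2^2)$ and $b^{-1}\xi e^\psi\to\nu^{-1}f_2$. Since $\bP f_2=0$, Lemma \ref{l:trunc} gives
\begin{equation}\label{e:z}
z_n=1+b^2\big(\bH f_1+\tfrac12\|f\|^2\big)+o(b^2),\qquad\bQ_n\xi=o(b).
\end{equation}
On $A_n$ we have $\hP\xi\ge e^{-C}-1$, so $0\le R(\hP\xi)\le C(\hP\xi)^2$. Jensen's inequality now yields
\[
0\ge\log\bE_{\bQ_n}e^{-kR(\hP\xi)}\ge-Ck\big((\bQ_n\xi)^2+n^{-1}\bQ_n\xi^2\big).
\]
The right side is $o(v)$, by \eqref{e:z} and because $\bQ_n\xi^2\le C$, $k=O(n)$ and $v\to\infty$. Substituting this and \eqref{e:z} in \eqref{e:id} proves the lemma.
\end{proof}

By Lemma \ref{l:mgf}, the measure $\mu=\Pr(Z_n\in\cdot\,,\ A_n)$ satisfies \eqref{e:mom} for all large $n$. Lemma \ref{l:int} then gives
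\[
(\pi_n)_*(\Omega)\ge e^{-\beta v},\qquad(\pi_n)^*(\Omega)\le e^{-\alpha v}+\Pr(A_n^c).
\]
The last term is negligible by \eqref{e:A}. As the admissible pair was arbitrary, Theorem \ref{t:joint} follows. \hfill$\square$

\bigskip
\noindent\textbf{Summary.}
Ermakov's almost sure conditional moderate deviation principle for bootstrap empirical measures is derived from two pointwise inequalities, which bound the indicator of any set by finite combinations of exponentials. The same inequalities give his rate of convergence and, for square integrable test functions, his principle for the joint distribution of the empirical and bootstrap empirical measures. An example shows that square integrability cannot be dropped from the latter.

\end{document}
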